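# A Spectral Criterion for Linear Optimality in a Continuous-Time LQG Team of Two Agents with Nested Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two agents who control one linear Gaussian system in continuous time to minimize a long-run average quadratic cost. The initial covariance is that of the stationary Kalman filter. Agent 1 sees everything that agent 2 sees, but can reach agent 2 only through the plant. We associate four matrices $G,W,H,M$ with the team. When they are positive definite, we prove that every team with these four matrices has an optimal linear strategy if and only if the spectra of $G^{-1}W$ and $H^{-1}M$ lie weakly on opposite sides of some number. In that case, a time-invariant strategy given by two coupled Riccati equations is optimal among all nonlinear strategies. For a scalar state with nonzero input and output matrices, the condition always holds. When it fails, we construct a team with the same four matrices in which a quantizing strategy outperforms all linear strategies, including time-varying ones.

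## I. Introduction

A team consists of agents who share a cost but act on different information. For linear dynamics, quadratic costs and Gaussian noise (LQG), what is known depends on the information structure. (1) *Classical:* a Kalman filter followed by a linear gain is optimal. (2) *Partially nested:* linear strategies remain optimal [2]. (3) *Non-classical:* an agent can signal through the plant, and linear strategies can be strictly suboptimal [3].

This paper concerns the *nested information structure* of Dave and Malikopoulos [1]. Agent 2 passes all her observations to agent 1, nothing is passed back, and both act on a shared state. The structure is non-classical because agent 1 affects the observations of a less informed agent. The dynamic program in [1], for finite spaces in discrete time, optimizes over prescription functions and has an information state that grows with time. Its authors contrast this with partially nested LQG teams, where conditional means suffice [5], and they raise the search for time-invariant strategies. Approximations were developed in [4]. We ask when conditional means and time-invariant gains are exactly optimal under nested information, although signaling is present.

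Linear strategies are known to be optimal for certain two-stage non-classical teams [6] and for teams with substitutable actions [7]. Linear optimality in Witsenhausen's two-stage problem is studied in [8]. Other work restricts the memory [9], restricts the signaling laws to be linear [10], or designs a particular signaling scheme [11]. The closest infinite-horizon results are those of Park and Sahai [12], for two controllers of a scalar discrete-time plant who do not share observations. They show that linear strategies are within a constant factor of optimal for slow plants and can lose an unbounded factor for fast ones.

We work in continuous time with the long-run average cost, under the standing assumptions of Section II. Our contributions are as follows.

1. Under a separation condition on four matrices, an explicit linear time-invariant strategy is globally optimal, in any state dimension (Theorem 1). The condition covers both expensive and arbitrarily cheap signaling.
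2. Every scalar team with nonzero input and output matrices satisfies the condition and is therefore solved exactly (Corollary 1).
3. For *every* quadruple of positive definite matrices that violates the condition, some team with that quadruple has a nonlinear strategy that is strictly better than all linear ones (Theorem 2).

The proofs draw on three classical ideas. The first is the relation between drift energy, relative entropy and filtering error [13], [14], whose consequences for the Kalman–Bucy filter are developed in [15]. The second, from stochastic realization theory, is that a Gaussian process has many Markov representations, indexed by a Riccati inequality [16]. We apply it to the *observation noise* to handle cheap signaling. The third is signaling by quantization [3], [12], [17].

Section II formulates the problem. Section III reduces it to the control of the difference between the agents' estimates. Section IV derives the optimal strategies and the converse, and Section V concludes. Two longer proofs are in the appendices.

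## II. Problem Formulation

We write $|x|_M^2=x^\top Mx$ and $\|x\|_2=(\mathbb E|x|^2)^{1/2}$. Filtrations are completed. A drift or control is called *adapted* if it is progressively measurable and square integrable, in time and probability, on bounded intervals. It is *simple* if it is also constant on the intervals of a deterministic, locally finite grid, with each value known at the left endpoint. Simple processes are dense among adapted ones.

The state $X_t\in\mathbb R^d$ and the observations satisfy
$$dX_t=(AX_t+B_1U^1_t+B_2U^2_t)\,dt+dV^0_t,\qquad dY^k_t=C_kX_t\,dt+dV^k_t, \tag{1}$$
with $Y_0^k=0$ for $k=1,2$. The Brownian motions $V^0,V^1,V^2$ have covariance rates $N\succ0$, $I$, $I$. They are independent of each other and of $X_0$. For $Q\succ0$, the performance criterion is
$$\mathcal J=\limsup_{T\to\infty}\frac{\mathcal J_T}{T},\qquad \mathcal J_T=\mathbb E\int_0^T\big(|X_t|_Q^2+|U_t^1|^2+|U_t^2|^2\big)\,dt .$$

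Let $\bar B=[B_1\;\,B_2]$ and $\bar C=[C_1^\top\;\,C_2^\top]^\top$. We assume that $(A,\bar B)$ is stabilizable and $(A,\bar C)$ is detectable. Let $S$ and $\Pi$ be the unique positive definite solutions of
$$A^\top S+SA+Q=S\bar B\bar B^\top S,\qquad A\Pi+\Pi A^\top+N=\Pi\bar C^\top\bar C\Pi. \tag{2}$$
We assume throughout that $X_0\sim\mathcal N(0,\Pi)$.

**Definition 1.** The *memories* of the agents are $\mathcal M_t^2=\sigma(Y^2_{[0,t]})$ and $\mathcal M^1_t=\sigma(Y^1_{[0,t]},Y^2_{[0,t]})$. A *strategy* is a solution of (1), possibly weak, in which $U^k$ is adapted to $\mathcal M^k$. It is *Gaussian* if $(X,U^1,U^2,Y^1,Y^2)$ is a Gaussian process.

Every linear or affine strategy is Gaussian, whatever its memory and time dependence.

**Problem 1.** Minimize $\mathcal J$ over all strategies.

The *four matrices* of the team and its *reduced drift* are
$$G=B_1B_1^\top,\quad W=\Pi C_1^\top C_1\Pi,\quad H=C_2^\top C_2,\quad M=SB_2B_2^\top S,\qquad \tilde A=A-GS-\Pi H .$$

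**Definition 2.** The four matrices are *separated* at $\lambda>0$ if one of the following holds:

- **(S1)** $W,H\succ0$, $\ \lambda G\preceq W$, and $M\preceq\lambda H$;
- **(S2)** $G,M\succ0$, $\ \lambda G\succeq W$, and $M\succeq\lambda H$.

**Remark 1.** If all four matrices are positive definite, separation means that the spectra of $G^{-1}W$ and $H^{-1}M$ lie weakly on opposite sides of $\lambda$. Informally, the first spectrum lists the prices at which agent 1 can remove agent 2's uncertainty by control. The second lists the prices of leaving that uncertainty for agent 2 to resolve by observation. Separation says that one of these methods is never more expensive than the other.

## III. Analysis

### A. An Information Inequality

We use two standard facts. Let $\omega$ be a Brownian motion with covariance rate $\Omega\succ0$ for a filtration $\mathcal F$. Let $\phi$ be $\mathcal F$-adapted, and put $\tilde\omega=\omega+\int\phi\,dt$.

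**(F1)** [14], [18, Ch. 7]. If $\alpha$ is $\mathcal F_0$-measurable, the relative entropy of the laws on $[0,T]$ satisfies
$$2\,\mathrm{KL}\big((\alpha,\tilde\omega)\,\|\,(\alpha,\omega)\big)=\mathbb E\int_0^T\big|\mathbb E[\phi_t\mid\alpha,\tilde\omega_{[0,t]}]\big|^2_{\Omega^{-1}}dt\le\mathbb E\int_0^T|\phi_t|^2_{\Omega^{-1}}dt .$$

**(F2)** [19]. The innovation $\tilde\omega-\int\mathbb E[\phi_t\mid\tilde\omega_{[0,t]}]\,dt$ is a Brownian motion for the filtration of $\tilde\omega$. Every centered square integrable martingale of that filtration is a stochastic integral against the innovation.

In the next two lemmas, the matrices satisfy
$$F\Xi+\Xi F^\top+\Xi C^\top C\Xi+\Omega=0. \tag{3}$$
The pair $(\omega,V)$ is an $\mathcal F$-Brownian motion with covariance rate $\mathrm{diag}(\Omega,I)$, and
$$dx=(Fx+\phi)\,dt+d\omega-\Xi C^\top dV,\qquad dY=(Cx+g)\,dt+dV, \tag{4}$$
with $Y_0=0$ and $x_0\in L^2(\mathcal F_0)$.

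**Lemma 1.** *Let $\Xi,\Omega\succeq0$, $\phi=0$, $g=0$ and $x_0\sim\mathcal N(0,\Xi)$. Then $Y$ is a standard Brownian motion, and $x_t\sim\mathcal N(0,\Xi)$ is independent of $Y_{[0,t]}$.*

*Proof.* By (3), the covariance of $x_t$ stays equal to $\Xi$. Itô's formula gives
$$\tfrac{d}{dt}\mathbb E[x_tY_t^\top]=F\,\mathbb E[x_tY_t^\top]+\Xi C^\top-\Xi C^\top,$$
so $\mathbb E[x_tY_t^\top]=0$. Hence $\mathbb E[x_tY_s^\top]=e^{F(t-s)}\mathbb E[x_sY_s^\top]=0$ for $s\le t$, and Gaussianity gives independence. By (F2), $Y$ is its own innovation. ∎

**Lemma 2.** *Let $\Xi,\Omega\succ0$. Let $\phi$ be adapted to $\mathcal F$, and let $g$ be adapted to the filtration $\mathcal Y$ of $Y$. Put $z_t=\mathbb E[x_t\mid\mathcal Y_t]$. There is a constant $c$ such that, for all $T\ge1$,*
$$\mathbb E|z_T|^2_{\Xi^{-1}}+\mathbb E\int_0^T|Cz_t|^2dt\le\mathbb E\int_0^T|\phi_t|^2_{\Omega^{-1}}dt+c. \tag{5}$$
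*If $x_0\sim\mathcal N(0,\Xi)$, then (5) holds for all $T\geq0$ with $c=0$.*

*Proof.* First let $x_0\sim\mathcal N(0,\Xi)$, and allow an additional $\mathcal F$-adapted term $\psi\,dt$ in $dY$. We claim that
$$\mathbb E|z_T|^2_{\Xi^{-1}}+\mathbb E\int_0^T\big|Cz_t+\mathbb E[\psi_t\mid\mathcal Y_t]\big|^2dt\le\mathbb E\int_0^T\big(|\phi+\Xi C^\top\psi|^2_{\Omega^{-1}}+|\psi|^2\big)dt. \tag{6}$$

Suppose $g$ is simple. By induction over its grid, $\tilde Y=Y-\int g\,dt$ generates $\mathcal Y$. The pair $(x,\tilde Y)$ solves the system of Lemma 1, driven by $\omega+\int(\phi+\Xi C^\top\psi)\,dt$ and $V+\int\psi\,dt$.

Let $\kappa$ be the relative entropy of $(\tilde Y_{[0,T]},x_T)$ with respect to the product of Wiener measure and $\mathcal N(0,\Xi)$. By Lemma 1, data processing and (F1), $2\kappa$ is at most the right side of (6). Now split $\kappa$ by the chain rule. By (F1), the marginal of $\tilde Y$ contributes the integral on the left side of (6) to $2\kappa$. The conditional law of $x_T$ contributes at least $\mathbb E|z_T|^2_{\Xi^{-1}}$, because a law with mean $z$ has relative entropy at least $\frac12|z|^2_{\Xi^{-1}}$ with respect to $\mathcal N(0,\Xi)$. This proves (6).

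For general $g$, take simple $\mathcal Y$-adapted $g^n\to g$, replace $\psi$ by $\psi+g-g^n$, and pass to the limit. Setting $\psi=0$ gives (5) with $c=0$.

For general $x_0$, adjoin an independent $x_0'\sim\mathcal N(0,\Xi)$ and apply (6) to $x_t+(1-t)_+(x_0'-x_0)$. This changes $\phi$, $\psi$ and $z$ only on $[0,1]$, which produces the constant $c$. ∎

### B. The Information State of Agent 1

Given any strategy, define $Z$ by $Z_0=0$ and
$$dZ=(AZ+B_1U^1+B_2U^2)\,dt+\sum_{k=1}^2\Pi C_k^\top d\nu^k,\qquad d\nu^k=dY^k-C_kZ\,dt. \tag{7}$$
Put
$$w=U^1+B_1^\top SZ,\qquad \beta=\Pi C_1^\top\nu^1,\qquad \mathcal J_c=\operatorname{tr}(SN)+\operatorname{tr}(S\bar B\bar B^\top S\Pi).$$
Then (7) can be written as
$$dZ=(\tilde AZ+B_1w+B_2U^2)\,dt+d\beta+\Pi C_2^\top dY^2. \tag{8}$$

**Lemma 3.** *For every strategy, $Z_t=\mathbb E[X_t\mid\mathcal M^1_t]$. The pair $(\nu^1,\nu^2)$ is a standard $\mathcal M^1$-Brownian motion that does not depend on the controls. Moreover,*
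$$\mathcal J_T+\mathbb E|X_T|_S^2=\operatorname{tr}(S\Pi)+T\mathcal J_c+\mathbb E\int_0^T\big(|w|^2+|U^2+B_2^\top SZ|^2\big)dt. \tag{9}$$

*Proof.* The error $x=X-Z$ satisfies (3) and (4) with
$$C=\bar C,\quad F=A-\Pi\bar C^\top\bar C,\quad \Xi=\Pi,\quad \Omega=N,\quad \phi=0,\quad g=\bar CZ.$$
It has covariance $\Pi$ and does not depend on the controls. Lemma 2 gives $\mathbb E[x_t\mid\mathcal M_t^1]=0$, and (F2) gives the claim about $\nu^k$.

Itô's formula for $|X_t|^2_S$ and (2) show that the left side of (9) equals
$$\operatorname{tr}(S\Pi)+T\operatorname{tr}(SN)+\sum_k\mathbb E\int_0^T|U^k+B_k^\top SX|^2dt.$$
Substitute $X=Z+x$ and use orthogonality. ∎

Thus $\mathcal J_c$ is the optimal cost under full sharing of information, and $\beta$ has covariance rate $W$.

### C. A New State for Agent 2

Define
$$m_t=\mathbb E[Z_t\mid\mathcal M^2_t],\qquad e_t=Z_t-m_t,\qquad v_t=w_t-\mathbb E[w_t\mid\mathcal M^2_t],$$
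and put $\Sigma_t=\mathbb E[e_te_t^\top]$ and $\Gamma_t=\mathbb E[v_te_t^\top]$. The innovation of agent 2 is
$$d\bar\nu=dY^2-C_2m\,dt=C_2e\,dt+d\nu^2.$$

**Lemma 4.** *For every strategy, the following hold.*

*1) There is an $\mathcal M^2$-adapted matrix process $\Theta$ such that*
$$de=(\tilde Ae+B_1v)\,dt+d\beta-\Theta\,d\bar\nu. \tag{10}$$
*For almost every $t$, $\mathbb E\Theta_t=\Sigma_tC_2^\top$ and*
$$\dot\Sigma_t=\tilde A\Sigma_t+\Sigma_t\tilde A^\top+B_1\Gamma_t+\Gamma_t^\top B_1^\top+W-\mathbb E[\Theta_t\Theta_t^\top]. \tag{11}$$
*If the strategy is Gaussian, then $\Theta_t=\Sigma_tC_2^\top$.*

*2) If $\mathcal J<\infty$, there are $T_n\to\infty$ such that $\Sigma_{T_n}$ is bounded and*
$$\mathcal J\ge\mathcal J_c+\limsup_n\frac1{T_n}\int_0^{T_n}\big(\mathbb E|v_t|^2+\operatorname{tr}(M\Sigma_t)\big)dt. \tag{12}$$

*Proof.* 1) By (8), $Z'=Z-\Pi C_2^\top Y^2$ satisfies $dZ'=b\,dt+d\beta$, where $b=\tilde AZ+B_1w+B_2U^2$. Let $m'_t$ and $\bar b_t$ be the conditional means of $Z'_t$ and $b_t$ given $\mathcal M_t^2$. Then $m'-\int\bar b\,dt$ is a square integrable $\mathcal M^2$-martingale. By (F2), it equals $\int\Theta\,d\bar\nu$. Since $e=Z'-m'$, we obtain (10).

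Differentiating $\mathbb E[Z'\bar\nu^\top]=\mathbb E[m'\bar\nu^\top]$ gives
$$\mathbb E[b\bar\nu^\top]+\Sigma_tC_2^\top=\mathbb E[\bar b\bar\nu^\top]+\mathbb E\Theta_t,$$
and the first terms on the two sides agree. Differentiating $\Sigma_t=\mathbb E[Z'Z'^\top]-\mathbb E[m'm'^\top]$ gives (11). These steps need only second moments.

For a Gaussian strategy, $(\int\Theta\,d\bar\nu,\bar\nu)$ is a continuous Gaussian martingale. Its bracket is deterministic, and hence so is $\Theta$.

2) Since $Q\succ0$, there are $T_n\to\infty$ with $\mathbb E|X_{T_n}|^2$ bounded. Also $\operatorname{tr}\Sigma_t\le\mathbb E|X_t|^2$. Now use (9), together with $\mathbb E|w|^2\ge\mathbb E|v|^2$ and $\mathbb E|U^2+B_2^\top SZ|^2\ge\operatorname{tr}(M\Sigma_t)$. ∎

**Remark 2.** Equation (11) shows how nonlinearity can help. A nonlinear strategy can make the filter gain $\Theta$ random. This increases $\mathbb E[\Theta\Theta^\top]$ and so reduces the error of agent 2 faster than a deterministic gain with the same mean.

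## IV. The Optimal Strategies

### A. The Coupled Riccati Equations

Consider the following equations for symmetric matrices $\Sigma$ and $P$, where $F=\tilde A-GP-\Sigma H$:
$$F\Sigma+\Sigma F^\top+\Sigma H\Sigma+W=0, \tag{13}$$
$$F^\top P+PF+PGP+M=0. \tag{14}$$
Multiplying (13) by $P$ and (14) by $\Sigma$ and taking traces gives
$$\gamma:=\operatorname{tr}\big(P(W+\Sigma H\Sigma)\big)=\operatorname{tr}\big(\Sigma(M+PGP)\big). \tag{15}$$

**Lemma 5.** *If the four matrices are separated at $\lambda$, then (13)–(14) have a solution $\Sigma,P\succeq0$ for which all eigenvalues of $P\Sigma$ are at most $\lambda$.*

*Proof.* Replacing $(G,M,P)$ by $(\lambda G,M/\lambda,P/\lambda)$, we may take $\lambda=1$. The substitution
$$(\tilde A,G,W,H,M,\Sigma,P)\mapsto(\tilde A^\top,H,M,G,W,P,\Sigma)$$
exchanges (13) with (14), and (S1) with (S2). We may therefore assume (S1).

Suppose first that $0\prec G\prec W$. Equations (13)–(14) describe the critical points of
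$$\mathcal L=\operatorname{tr}\big[M\Sigma+P(\tilde A\Sigma+\Sigma\tilde A^\top+W-\Sigma H\Sigma)-PGP\Sigma\big].$$
For $\Sigma\succ0$, change variables by $P=\Sigma^{-1}-\Lambda$. Then
$$\begin{aligned}\mathcal L(\Sigma,\Lambda)={}&\operatorname{tr}\big[(M-H)\Sigma+(W-G)\Sigma^{-1}+2\tilde A-\Lambda G\Lambda\Sigma\big]\\&-\operatorname{tr}\big[\Lambda(\tilde A\Sigma+\Sigma\tilde A^\top+W-2G-\Sigma H\Sigma)\big].\end{aligned}$$
This is a strictly concave quadratic in $\Lambda$. Hence the maximum $\Phi(\Sigma)=\max_{\Lambda\succeq0}\mathcal L(\Sigma,\Lambda)$ is attained at a unique point, and $\Phi$ is differentiable by Danskin's theorem. Also,
$$\Phi(\Sigma)\ge\mathcal L(\Sigma,I)\ge\operatorname{tr}\big[(W-G)\Sigma^{-1}\big]+\operatorname{tr}(\Sigma H\Sigma)-c(1+\operatorname{tr}\Sigma), \tag{16}$$
with $c$ uniform over $0\preceq G\preceq W$. So $\Phi$ attains its minimum at some $\Sigma\succ0$. There the maximizer $\Lambda$ satisfies
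$$M-H-\Sigma^{-1}(W-G)\Sigma^{-1}=\Lambda(\tilde A-\Sigma H)+(\tilde A-\Sigma H)^\top\Lambda+\Lambda G\Lambda .$$
The left side is negative definite, while the quadratic form on the right vanishes on $\ker\Lambda$. Thus $\Lambda\succ0$, the maximum is interior, and we have a critical point with $P\prec\Sigma^{-1}$. By (13), $F$ is Hurwitz, and then (14) gives $P\succeq0$.

For $0\preceq G\preceq W$, take $G_n\to G$ with $0\prec G_n\prec W$, and let $(\Sigma_n,P_n)$ be the solutions just constructed. Let $\Sigma^0\succ0$ solve the standard Riccati equation $\tilde A\Sigma^0+\Sigma^0\tilde A^\top+W=\Sigma^0H\Sigma^0$. At a critical point $\mathcal L=\gamma$, so
$$\operatorname{tr}(P_nW)\le\Phi_n(\Sigma_n)\le\Phi_n(\Sigma^0)\le\operatorname{tr}(M\Sigma^0).$$
Thus $P_n$ is bounded, and (16) shows that $\Sigma_n$ is bounded. Any limit point has the required properties. ∎

The function $\Phi$ is convex. Under (S1) with $0\prec\lambda G\prec W$, the required solution is therefore found by convex minimization.

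### B. Optimality of the Linear Strategy

Fix a solution $\Sigma,P\succeq0$ of (13)–(14). For an arbitrary strategy, define the deviations
$$u=v+B_1^\top Pe,\qquad D=\Theta-\Sigma C_2^\top .$$
The next lemma shows that agent 1 must spend control energy to move the filter gain of agent 2.

**Lemma 6.** *Let $\Xi\succ0$ and $\Omega:=-(F\Xi+\Xi F^\top+\Xi H\Xi)\succ0$ satisfy $\Xi\succeq\Sigma$ and $\Omega\succeq W$. For every strategy there is a constant $c$ such that, for all $T\geq1$,*
$$\mathbb E\int_0^T\operatorname{tr}(\Xi^{-1}DD^\top)\,dt\le\mathbb E\int_0^T|B_1u|^2_{\Omega^{-1}}\,dt+c. \tag{17}$$

*Proof.* *Step 1: a hidden state inside the noise.* Put $\Delta=\Xi-\Sigma$. Subtracting (13) from the equation defining $\Omega$ gives
$$(F+\Sigma H)\Delta+\Delta(F+\Sigma H)^\top+\Delta H\Delta+(\Omega-W)=0 .$$
Take independent $\zeta_0\sim\mathcal N(0,\Delta)$ and Brownian motions $\omega'$ and $V'$ with covariance rates $\Omega-W$ and $I$. Let
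$$d\zeta=(F+\Sigma H)\zeta\,dt+d\omega'-\Delta C_2^\top dV'.$$
By Lemma 1, $\int C_2\zeta\,dt+V'$ is a standard Brownian motion whose path up to time $t$ is independent of $\zeta_t$. We can therefore adjoin $\Upsilon=(\zeta_0,\omega',V')$ to the probability space so that
$$d\nu^2=C_2\zeta\,dt+dV',$$
with $\Upsilon$ conditionally independent of all the original variables given the path $\nu^2$.

Then $\Upsilon$ is independent of $\nu^1$. For every bounded $\mathcal M^1_t$-measurable $\chi$,
$$\mathbb E[\chi\mid\nu^1,\Upsilon]=\mathbb E[\chi\mid\nu^1,\nu^2]=\mathbb E[\chi\mid\nu^1_{[0,t]},\nu^2_{[0,t]}].$$
The last expression depends only on $(\nu^1,\Upsilon)$ up to time $t$, and it is independent of $\zeta_t$. It follows that $(\nu^1,\omega',V')$ is a Brownian motion for the filtration $\mathcal M^1_t\vee\sigma(\zeta_0,\omega'_{[0,t]},V'_{[0,t]})$, and that $\mathbb E[\zeta_t\mid\mathcal M^1_t]=0$.

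*Step 2: the information inequality.* Define the $\mathcal M^2$-adapted process
$$dz=(F+\Omega\Xi^{-1})z\,dt+D\,d\bar\nu,\qquad z_0=0.$$
Equation (10) reads $de=(Fe+B_1u)\,dt+d\beta-\Sigma C_2^\top d\nu^2-D\,d\bar\nu$. Hence $x=e+z+\zeta$ satisfies
$$dx=(Fx+B_1u+\Omega\Xi^{-1}z)\,dt+d(\beta+\omega')-\Xi C_2^\top dV',$$
$$dY^2=\big(C_2x+C_2(m-z)\big)dt+dV'.$$
This has the form (4), and $\mathbb E[x_t\mid\mathcal M^2_t]=z_t$. Since $\mathbb E[u_t\mid\mathcal M_t^2]=0$, the variables $u_t$ and $z_t$ are orthogonal. Lemma 2 gives
$$\mathbb E|z_T|^2_{\Xi^{-1}}+\mathbb E\int_0^T|z|_H^2\,dt\le\mathbb E\int_0^T\big(|B_1u|^2_{\Omega^{-1}}+|\Xi^{-1}z|^2_\Omega\big)dt+c .$$
On the other hand, Itô's formula and the definition of $\Omega$ give
$$\mathbb E|z_T|^2_{\Xi^{-1}}=\mathbb E\int_0^T\big(|\Xi^{-1}z|^2_\Omega-|z|^2_H+\operatorname{tr}(\Xi^{-1}DD^\top)\big)dt .$$
Substitution yields (17). ∎

**Theorem 1.** *Suppose the four matrices are separated at $\lambda$, and let $(\Sigma,P)$ be any solution with the properties in Lemma 5. Let $Z$ be given by (7), and let*
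$$d\hat Z=(A-\bar B\bar B^\top S)\hat Z\,dt+(\Pi+\Sigma)C_2^\top(dY^2-C_2\hat Z\,dt),\qquad\hat Z_0=0.$$
*Then the linear time-invariant strategy*
$$U^1=-B_1^\top SZ-B_1^\top P(Z-\hat Z),\qquad U^2=-B_2^\top S\hat Z \tag{18}$$
*is optimal for Problem 1, and the optimal cost is $\mathcal J_c+\gamma$.*

*Proof.* We first find $\Xi$ that satisfies the hypotheses of Lemma 6 together with
$$P\preceq\lambda\Xi^{-1},\qquad\lambda G\preceq\Omega. \tag{19}$$
Under (S1), equation (13) and $W\succ0$ force $\Sigma\succ0$. We take $\Xi=\Sigma$, so that $\Omega=W$. Under (S2), equation (14) and $M\succ0$ force $P\succ0$. We take $\Xi=\lambda P^{-1}\succeq\Sigma$, and (14) gives
$$\Omega=\lambda G+\lambda P^{-1}(M-\lambda H)P^{-1}\succeq\lambda G\succeq W .$$
In both cases $\Xi,\Omega\succ0$, so $F$ is Hurwitz.

Consider any strategy with $\mathcal J<\infty$. Since $\mathbb E\Theta_t=\Sigma_tC_2^\top$,
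$$\mathbb E[\Theta\Theta^\top]=\Sigma H\Sigma_t+\Sigma_tH\Sigma-\Sigma H\Sigma+\mathbb E[DD^\top].$$
Inserting this in (11) and using (14) gives the identity
$$\mathbb E|v|^2+\operatorname{tr}(M\Sigma_t)+\tfrac{d}{dt}\operatorname{tr}(P\Sigma_t)=\gamma+\mathbb E|u|^2-\mathbb E\operatorname{tr}(PDD^\top). \tag{20}$$
The second inequality in (19) is equivalent to $\lambda B_1^\top\Omega^{-1}B_1\preceq I$. Thus (17) and (19) give
$$\mathbb E\int_0^T\operatorname{tr}(PDD^\top)\,dt\le\mathbb E\int_0^T|u|^2dt+\lambda c .$$
Integrating (20) up to $T_n$ and using (12) shows that $\mathcal J\ge\mathcal J_c+\gamma$.

Under (18), the difference $\hat e=Z-\hat Z$ satisfies $d\hat e=F\hat e\,dt+d\beta-\Sigma C_2^\top d\nu^2$. By (13), its covariance converges to $\Sigma$. The integrand in (9) equals $|\hat e|^2_{PGP+M}$, so (15) gives $\mathcal J\le\mathcal J_c+\gamma$. ∎

**Corollary 1.** *If $d=1$ and $B_1,B_2,C_1,C_2$ are nonzero, then a strategy of the form (18) is optimal.*

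*Proof.* Take $\lambda=W/G$. Then (S1) holds if $M\le\lambda H$, and (S2) holds otherwise. ∎

**Remark 3.** The term containing $P$ in (18) is the signal: agent 1 steers the state toward the value that agent 2 expects. For $(\tilde A,G,W,H,M)=(4,1,9,1,16)$, we may take $\Sigma=1$ and $P=8$, so $\gamma=80$. If each agent instead applies the centralized gain to her own conditional mean, the cost exceeds $\mathcal J_c$ by $144$.

### C. Necessity of Separation

In this subsection, $G,W,H,M\succ0$ are fixed $d\times d$ matrices that are not separated at any $\lambda$. We first note that the reduced drift can be chosen freely.

**Lemma 7.** *Any four positive definite matrices and any matrix $\tilde A$ arise from a team as in Section II. A change of scale turns a team with matrices $(\sigma^2G,\sigma^2W,H,M)$ into one with matrices $(G,W,H,M)$. It preserves Gaussianity of strategies and divides all average costs by $\sigma$.*

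*Proof.* For small $\theta>0$, take
$$B_1=G^{1/2},\quad C_2=H^{1/2},\quad B_2=M^{1/2}/\theta,\quad C_1=W^{1/2}/\theta,\quad A=\tilde A+\theta(G+H),$$
$$Q=M+\theta^2G-\theta(A+A^\top)\succ0,\qquad N=W+\theta^2H-\theta(A+A^\top)\succ0 .$$
Then $S=\Pi=\theta I$ solve (2), which proves the first claim.

For the second, pass to $\sigma^{-1/2}X_{t/\sigma}$, $\sigma^{-1/2}U^k_{t/\sigma}$ and $\sigma^{1/2}Y^k_{t/\sigma}$. This replaces $(A,B_k,N,S,\Pi)$ by $(A/\sigma,B_k/\sigma,N/\sigma^2,\sigma S,\Pi/\sigma)$ and leaves $C_k$ and $Q$ unchanged. ∎

For a subspace $\mathcal E\subseteq\mathbb R^d$, let $R$ be its orthogonal projector and let $\bar R=I-R$. With $^+$ denoting the pseudoinverse, put
$$G_{\mathcal E}=(\bar RG\bar R)^+,\quad H_{\mathcal E}=(RHR)^+,\qquad p_1(\mathcal E)=\operatorname{tr}(G_{\mathcal E}W),\quad p_2(\mathcal E)=\operatorname{tr}(H_{\mathcal E}M).$$
By Ky Fan's minimum principle, the minimum of $p_2$ over $k$-dimensional subspaces is the sum of the $k$ smallest eigenvalues of $H^{-1}M$. The minimizers are exactly the spans of corresponding eigenvectors. The same holds for $p_1$, with $\mathcal E^\perp$ and the $d-k$ smallest eigenvalues of $G^{-1}W$.

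Let $p^*$ be the sum of the $d$ smallest among all $2d$ eigenvalues. Then $p_1+p_2\ge p^*$. Let $\mathcal Z$ be the closed set of subspaces where equality holds. Since separation fails, $p^*$ is strictly smaller than both $\operatorname{tr}(G^{-1}W)$ and $\operatorname{tr}(H^{-1}M)$. Hence neither $\{0\}$ nor $\mathbb R^d$ belongs to $\mathcal Z$.

For $\sigma\in(0,1)$, write $\tau=\log(1/\sigma)$.

**Lemma 8.** *There are subspaces $\mathcal E_1,\mathcal E_2$, a skew-symmetric matrix $K$, and a choice $\varepsilon=1/\tau$ or $\varepsilon=1/\tau^2$, such that:*

1. *$p_1(\mathcal E_1)+p_2(\mathcal E_2)=p^*$;*
2. *as $\sigma\to0$, $e^{\varepsilon\tau K}$ converges to a rotation $\mathcal T$ with $\mathcal T\mathcal E_1=\mathcal E_2$;*
3. *no orbit $\{e^{\theta K}\mathcal E:\theta\in\mathbb R\}$ is contained in $\mathcal Z$.*

*Proof.* If $\mathcal Z$ is empty, choose $\mathcal E_1,\mathcal E_2$ of equal dimension with property 1. Choose a skew-symmetric $K$ with $e^K\mathcal E_1=\mathcal E_2$, and take $\varepsilon=1/\tau$.

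Otherwise, take $\mathcal E_1=\mathcal E_2\in\mathcal Z$ and $\varepsilon=1/\tau^2$, so that $\mathcal T=I$. Since separation fails, one of the two spectra has more than one point. If it is that of $H^{-1}M$, let $\mathcal E_0$ be the lowest eigenspace of this matrix. If not, let $\mathcal E_0^\perp$ be the lowest eigenspace of $G^{-1}W$.

Every member of $\mathcal Z$ minimizes both $p_1$ and $p_2$ among subspaces of its dimension. It therefore contains $\mathcal E_0$ or is contained in it, according to its dimension. Fix nonzero $x\in\mathcal E_0$ and $y\in\mathcal E_0^\perp$.

Each nonzero vector is cyclic for some skew-symmetric matrix, as one sees by rotating a skew-symmetric matrix with distinct eigenvalues. Cyclicity is the nonvanishing of a polynomial in $K$, so we can choose $K$ for which both $x$ and $y$ are cyclic. Suppose the orbit of $\mathcal E$ lies in $\mathcal Z$. Then either all vectors $e^{-\theta K}x$ belong to $\mathcal E$, or all vectors $e^{-\theta K}y$ belong to $\mathcal E^\perp$. This forces $\mathcal E=\mathbb R^d$ or $\mathcal E=\{0\}$, a contradiction. ∎

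For each $\sigma$, use Lemma 7 to choose a team with four matrices and reduced drift
$$(\sigma^2G,\ \sigma^2W,\ H,\ M),\qquad\tilde A=I+\varepsilon K. \tag{21}$$
We write $B_1=\sigma B$, so that $BB^\top=G$.

In this team, uncertainty arises at scale $\sigma$, where agent 1 can act on it. It reaches scale $1$, where agent 2 can observe it, after time $\tau$. The cheapest division of labor leaves the directions $\mathcal E_1$ uncontrolled, so that they reach agent 2 along $\mathcal E_2$. Under a linear strategy, the uncontrolled directions keep rotating. Quantization lets agent 1 reset them. The next two lemmas make this precise.

**Lemma 9.** *For the teams (21), $\ \liminf_{\sigma\to0}\ \inf_{\mathrm{Gaussian}}(\mathcal J-\mathcal J_c)>2p^*$.*

*Proof.* See Appendix A. ∎

**Lemma 10.** *For the teams (21), $\ \limsup_{\sigma\to0}\ \inf_{\mathrm{all}}(\mathcal J-\mathcal J_c)\le2p^*$.*

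*Proof.* See Appendix B. ∎

**Theorem 2.** *For positive definite $G,W,H,M$, the following are equivalent.*

1. *The spectra of $G^{-1}W$ and $H^{-1}M$ lie weakly on opposite sides of some number.*
2. *Every team with these four matrices has an optimal strategy of the form (18).*
3. *In every team with these four matrices, the infimum of $\mathcal J$ over Gaussian strategies equals the infimum over all strategies.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 implies 3 because (18) is Gaussian. If 1 fails, Lemmas 9 and 10 give a strict gap for the team (21) when $\sigma$ is small. Lemma 7 transfers the gap to a team with matrices $(G,W,H,M)$. ∎

## V. Discussion and Conclusions

For the continuous-time LQG version of the nested team of [1], we determined exactly which positive definite quadruples guarantee that linear strategies are optimal. Under separation, the two information states can be replaced by two vectors in $\mathbb R^d$, and the search over prescriptions reduces to the equations (13)–(14). This always happens for a scalar state with nonzero input and output matrices. It can fail in dimension two, for example for some teams with $G=W=H=I$ and $M=\operatorname{diag}(1/2,2)$.

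Theorem 2 concerns all teams that share a quadruple. A particular team that is not separated may still have an optimal linear strategy. The proof of Theorem 1 certifies this whenever some $\Xi$ and $\lambda$ satisfy (19) and the hypotheses of Lemma 6. We make no claim for discrete time, for finite horizons, or for three or more agents. Whether Corollary 1 extends to a chain of nested agents is a natural next question.

## Appendix A - Proof of Lemma 9

Suppose the claim is false. By (12), along a sequence $\sigma\to0$ there are Gaussian strategies and horizons $T\ge\sigma^{-2}$ with
$$\langle a^2+\operatorname{tr}(M\Sigma)\rangle\le2p^*+o(1). \tag{22}$$
Here $a=\|v_t\|_2$, $\Sigma$ stands for $\Sigma_t$, and $\langle\cdot\rangle$ is the time average over $[0,T]$. Constants below do not depend on $\sigma$. By Lemma 4,
$$\dot\Sigma=2\Sigma+\varepsilon(K\Sigma-\Sigma K)+\sigma(B\Gamma+\Gamma^\top B^\top)+\sigma^2W-\Sigma H\Sigma, \tag{23}$$
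and $|\Gamma x|\le a|x|_\Sigma$ for every vector $x$. We repeatedly use that the derivative of a function bounded by $b$ has time average $O(b/T)$.

*Step 1: a spectral gap.* The ordered eigenvalues $s_i$ of $\Sigma$ are absolutely continuous. At almost every time, $\dot s_i=x_i^\top\dot\Sigma x_i$ for some orthonormal eigenbasis $(x_i)$. The term containing $K$ does not contribute.

Put $\delta=1/(4\|H\|)$. When $s_i<4\delta$, (23) gives
$$\dot s_i\ge s_i-c\sigma a\sqrt{s_i},\qquad|\dot s_i|\le c(1+\sigma a).$$
There $\frac d{dt}\sqrt{s_i+\sigma^2}\ge\frac12(\sqrt{s_i}-\sigma)-c\sigma a$. Averaging the derivative of $\sqrt{\min(s_i,4\delta)+\sigma^2}$ yields
$$\big\langle\sqrt{s_i}\,\mathbf 1\{s_i<4\delta\}\big\rangle=O(\sigma). \tag{24}$$

Fix a Lipschitz function $\chi$ with values in $[0,1]$ that equals $0$ on $[2\delta,3\delta]$ and $1$ outside $(\delta,4\delta)$. Let $\pi=\prod_i\chi(s_i)$. By (24),
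$$\langle1-\pi\rangle=O(\sigma),\qquad\langle|\dot\pi|\rangle=O(\sigma). \tag{25}$$

When $\pi>0$, let $\mathcal E$ be the span of the eigenvectors with $s_i>3\delta$, and let $R$ be its projector. Put $r=\sigma a+\sigma^2+\operatorname{tr}(\bar R\Sigma)$. By (24), $\langle\pi r\rangle=O(\sigma)$. In the eigenbasis, the only nonzero entries of $\dot R$ are $x_i^\top\dot\Sigma x_j/(s_i-s_j)$ for $s_i>3\delta$ and $s_j<2\delta$, together with their transposes. Since $s_i-s_j\ge s_i/3$, (23) gives
$$\dot R=\varepsilon(KR-RK)+O(r). \tag{26}$$
The matrices $G_{\mathcal E}$ and $H_{\mathcal E}$ depend smoothly on $R$, so their derivatives are $O(\varepsilon+r)$.

*Step 2: the control cost.* Let $y=\sigma^{-2}\operatorname{tr}(G_{\mathcal E}\Sigma)$, which is comparable to $\sigma^{-2}\operatorname{tr}(\bar R\Sigma)$. Since $R\dot G_{\mathcal E}R=0$ and $\Sigma$ commutes with $R$,
$$|\operatorname{tr}(\dot G_{\mathcal E}\Sigma)|\le c(\varepsilon+r)\sigma^2y.$$
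The contributions to $\operatorname{tr}(G_{\mathcal E}\dot\Sigma)$ of the terms containing $K$ and $H$ in (23) obey the same bound. Since $G_{\mathcal E}GG_{\mathcal E}=G_{\mathcal E}$, Cauchy–Schwarz gives $|\operatorname{tr}(G_{\mathcal E}B\Gamma)|\le\sigma a\sqrt y$. Hence
$$\dot y\ge p_1(\mathcal E)+(2-c\varepsilon-cr)y-2a\sqrt y\ge p_1(\mathcal E)-\frac{a^2}{2-c\varepsilon}-cry .$$

Average the derivative of $\pi\min(y,\sigma^{-1/2})$. The terms containing $\dot\pi$ and $r$ contribute $O(\sigma^{1/2})$. Moreover, (24) gives $\langle\pi\sqrt y\rangle=O(1)$, so $\langle\pi\mathbf 1\{y\ge\sigma^{-1/2}\}\rangle=o(1)$. Therefore
$$\langle a^2\rangle\ge2\langle\pi\,p_1(\mathcal E)\rangle-o(1). \tag{27}$$

*Step 3: the estimation cost.* Let $\Psi=(R\Sigma)^+$ and $y'=\operatorname{tr}(H_{\mathcal E}MH_{\mathcal E}\Psi)$. Both are bounded when $\pi>0$. Differentiating $\Psi\Sigma=R$ and using $R\dot RR=0$ gives
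$$R\dot\Psi R=-\Psi\dot\Sigma\Psi=RHR-2\Psi+O(\varepsilon+r).$$
Thus $\dot y'=p_2(\mathcal E)-2y'+O(\varepsilon+r)$. Averaging the derivative of $\pi y'$ shows that $2\langle\pi y'\rangle=\langle\pi\,p_2(\mathcal E)\rangle+o(1)$.

Expanding $(R\Sigma-2H_{\mathcal E})\Psi(R\Sigma-2H_{\mathcal E})\succeq0$ gives $\Sigma\succeq R\Sigma\succeq4H_{\mathcal E}-4H_{\mathcal E}\Psi H_{\mathcal E}$. Consequently,
$$\langle\operatorname{tr}(M\Sigma)\rangle\ge4\big\langle\pi\,(p_2(\mathcal E)-y')\big\rangle=2\langle\pi\,p_2(\mathcal E)\rangle-o(1). \tag{28}$$

*Step 4: rotation.* Along a subsequence, the measures $f\mapsto\langle\pi f(R)\rangle$ converge to a measure $\mu$ on the compact set of orthogonal projectors. By (25), it is a probability measure. By (22), (27) and (28), $\int(p_1+p_2)\,d\mu\le p^*$. So $\mu$ is supported in $\mathcal Z$.

For smooth $f$, average the derivative of $\pi f(R)$ and use (25) and (26). This gives
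$$\varepsilon\,\big\langle\pi\,f'(R)[KR-RK]\big\rangle=O(\sigma).$$
Since $\sigma/\varepsilon\to0$, we obtain $\int f'(R)[KR-RK]\,d\mu=0$ for every smooth $f$. Thus $\mu$ is invariant under $R\mapsto e^{\theta K}Re^{-\theta K}$, and its support contains an orbit. This contradicts property 3 of Lemma 8. ∎

## Appendix B - Proof of Lemma 10

Fix $L\ge1$. Constants $c$ do not depend on $L$, $\sigma$ or time, provided $\sigma$ is small enough for the given $L$. The symbol $o(1)$ refers to $\sigma\to0$ with $L$ fixed, uniformly in time. We construct a strategy with
$$\mathcal J-\mathcal J_c\le2p^*+c/L+o(1),$$
which proves the lemma on letting $L\to\infty$. Steps 1–3 use only $\nu^1$ and $\nu^2$, which do not depend on the controls.

*Step 1: control and quantization.* Put $t_j=jL$ and $\beta^0=\beta/\sigma$, which has covariance rate $W$. Let $q_0=0$, and between the times $t_j$ let
$$dq=(\tilde Aq+Bw)\,dt+d\beta^0,\qquad w=-2B^\top G_{\mathcal E_1}q .$$
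Fix the lattice generated by an orthonormal basis of $\mathcal E_1$. For $j\ge1$, let $n_j$ be a lattice point nearest to $q_{t_j-}$, and reset $q_{t_j}=q_{t_j-}-n_j$.

Let $R$ be the projector onto $\mathcal E_1$. Then $|Rq_{t_j}|\le\sqrt d$. The component $\bar Rq$ is unaffected by the resets and satisfies
$$d(\bar Rq)=(-\bar Rq+\varepsilon\bar RKq)\,dt+\bar R\,d\beta^0.$$
Let $q^0$ solve this equation with $\varepsilon=0$ and $q^0_0=0$. Its covariance is at most $\frac12\bar RW\bar R$, and
$$\|\bar Rq_t-q_t^0\|_2\le c\varepsilon\sup_{s<t}\|q_s\|_2. \tag{29}$$

The matrix $I-2GG_{\mathcal E_1}$ has square $I$. For small $\varepsilon$, the transition matrix of $q$ over a time $t\le L$ therefore has norm at most $ce^t$. If the left side of (29) is at most $1$ at time $t_j$, it follows that $\|q_t\|_2\le ce^L$ on $[t_j,t_{j+1})$. For small $\varepsilon$, induction on $j$ using (29) gives this bound for all times. Hence
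$$\|q_t\|_2+\|n_j\|_2\le ce^L,\qquad\mathbb E|w_t|^2=4\,\mathbb E|q_t|^2_{G_{\mathcal E_1}}\le2p_1(\mathcal E_1)+o(1). \tag{30}$$

Define
$$\xi_t=\sigma q_t+\sigma\sum_{i\ge1,\ t_i\le t}e^{\tilde A(t-t_i)}n_i,\qquad d\eta=C_2\xi\,dt+d\nu^2,\quad\eta_0=0 .$$
The process $\xi$ is continuous and satisfies $d\xi=(\tilde A\xi+B_1w)\,dt+d\beta$. We next bound the error in estimating $\xi$ from $\eta$.

*Step 2: estimation with side information.* Suppose for now that $n_j$ is revealed to the estimator at time $\tau_j=t_j+\tau$. On $[\tau_{j-1},\tau_j)$, she can subtract the terms containing $n_1,\dots,n_{j-1}$. She then observes $d\tilde\eta=C_2\rho\,dt+d\nu^2$, where
$$\rho_t=\sigma q_t+\sum_{i\ge j,\ t_i\le t}e^{t-\tau_i}\,e^{\varepsilon(t-t_i)K}n_i .$$
Each rotation in this sum is within $o(1)+c\varepsilon(\tau_i-t)$ of $\mathcal T$, and $\mathcal Tn_i\in\mathcal E_2$. Summing the series with (30) gives
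$$\|\rho_{\tau_{j-1}}\|_2\le c,\qquad\|\rho_t\|_2\le ce^L,\qquad\|\operatorname{dist}(\rho_t,\mathcal E_2)\|_2=o(1). \tag{31}$$

On this interval, use the estimator
$$d\hat\rho=\hat\rho\,dt+2H_{\mathcal E_2}C_2^\top(d\tilde\eta-C_2\hat\rho\,dt),\qquad\hat\rho_{\tau_{j-1}}=0,$$
which takes values in $\mathcal E_2$. The matrix $H_{\mathcal E_2}H$ is a projector onto $\mathcal E_2$. Hence $h=H_{\mathcal E_2}H\rho-\hat\rho$ satisfies
$$dh=-h\,dt-2H_{\mathcal E_2}C_2^\top d\nu^2+H_{\mathcal E_2}H\big((\varepsilon K\rho+\sigma Bw)\,dt+\sigma\,d\beta^0\big).$$
The response to $\nu^2$ has covariance at most $2H_{\mathcal E_2}$. The response to the last term is $o(1)$ in $L^2$. With (31), this yields
$$\mathbb E|\rho_t-\hat\rho_t|_M^2\le2p_2(\mathcal E_2)+ce^{-(t-\tau_{j-1})}+o(1). \tag{32}$$

*Step 3: removing the side information.* We have $\rho_{\tau_j-}=e^{\varepsilon\tau K}n_j+\rho_{\tau_j}$. By (31) and (32), the estimate $\hat n_j=e^{-\varepsilon\tau K}\hat\rho_{\tau_j-}$ satisfies $\mathbb E|n_j-\hat n_j|^2\le c$. Apply Gibbs' inequality with lattice weights proportional to $e^{-|n-\hat n_j|^2}$. The conditional Shannon entropy then obeys
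$$\operatorname{Ent}\big(n_j\mid\eta_{[0,\tau_j]},n_1,\dots,n_{j-1}\big)\le\mathbb E|n_j-\hat n_j|^2+\sup_x\log\sum_ne^{-|n-x|^2}\le c. \tag{33}$$

Let $\xi^{(j)}_t=\mathbb E[\xi_t\mid\eta_{[0,t]},n_1,\dots,n_j]$. Apply (F1) from time $\tau_j$ with $\alpha=(\eta_{[0,\tau_j]},n_1,\dots,n_{j-1})$, apply it again with $n_j$ added to $\alpha$, and subtract. As in [13], this shows that
$$\mathbb E\int_{\tau_j}^T|\xi_t^{(j)}-\xi_t^{(j-1)}|_H^2\,dt$$
is twice the conditional mutual information of $n_j$ and $\eta_{[\tau_j,T]}$ given $\alpha$. By (33), it is at most $c$.

For fixed $t$, the increments $\xi_t^{(j)}-\xi_t^{(j-1)}$ are orthogonal. Also, $M\preceq cH$, and at most $T/L$ indices $j\geq1$ have $\tau_j\le T$. Removing the side information therefore increases the average error by at most $c/L$. Together with (32),
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T|\xi_t-\xi_t^{(0)}|^2_M\,dt\le2p_2(\mathcal E_2)+c/L+o(1). \tag{34}$$
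Choose a simple $\eta$-adapted process $\hat\xi$ with $\mathbb E\int_0^\infty|\hat\xi-\xi^{(0)}|^2dt\le1$. It also satisfies (34).

*Step 4: implementation.* Put $\varphi=Z-\xi$ and use the controls
$$U^1=w-B_1^\top SZ,\qquad U^2=-B_2^\top S(\varphi+\hat\xi).$$
With these controls, (7) is a linear equation for $Z$ driven by processes already defined. By (8),
$$d\varphi=(\tilde A\varphi+B_2U^2)\,dt+\Pi C_2^\top dY^2,\qquad d\eta=dY^2-C_2\varphi\,dt .$$
Induction over the grid of $\hat\xi$ shows that $\varphi$, $\eta$ and $U^2$ are $\mathcal M^2$-adapted. Between resets, $(Z,q)$ solves a linear equation driven by $Y^1$, $Y^2$ and $U^2$, so $U^1$ is $\mathcal M^1$-adapted. We have thus defined a strategy.

The integrand in (9) equals $|w|^2+|\xi-\hat\xi|^2_M$. By (30), (34) and property 1 of Lemma 8, $\mathcal J-\mathcal J_c\le2p^*+c/L+o(1)$. ∎
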